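# CAUCHY GAINS OF OSCILLATOR POPULATIONS: SINUSOIDAL RESPONSES, AND SYNCHRONIZATION BY VANISHING INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oscillator has no Cauchy gain, but a continuum of oscillators with distributed frequencies might have one, because its members drift out of phase. This question is settled for uncoupled, noise-free phase oscillators with a common scalar input. The response curve is smooth with least period $2\pi$, the initial distribution has a density, and the output is the phase density. Whatever the density of frequencies, a Cauchy gain exists if and only if the response curve is sinusoidal. In that case, frequency densities with two integrable derivatives give an explicit linear gain, and hence a convergence criterion for feedback loops. For every other response curve, if the frequencies are positive, a single input tending to zero makes every probability distribution on the circle a weak limit point of the output.

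## 1 Introduction

This note asks whether averaging over a population can create a Cauchy gain that none of its members has.

Sontag [12] introduced Cauchy gains as a tool for excluding oscillations in biological feedback loops, and computed them for stages $\dot x=-\alpha(x)+u\beta(x)$ evolving on an interval. If the interval is replaced by a circle on which $\alpha$ has no zero, the stage becomes an oscillator, and its state fails to converge even when $u=0$. However, what is measured or fed back is often an average over many cells, whose clocks run at different speeds. With $u=0$ such an average does converge, so the population might still be an admissible block in a small-gain argument.

The answer turns out not to depend on the density of speeds. It depends only on the shape of $\beta$ in the phase coordinate. The gain exists for $\beta(x)=\sin x$, and it fails to exist for $\beta(x)=\sin x+\varepsilon\sin 2x$ whenever $\varepsilon\neq0$.

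### 1.1 Populations and Their Gains

We recall three notions from [12]. The *asymptotic amplitude* of a signal with values in a complete metric space is $\|y\|_{\rm aa}=\limsup_{s,t\to\infty}|y(t)-y(s)|$. A *behavior*, that is, a set of input/output pairs $(u,y)$, has *Cauchy gain* $\gamma\in\mathcal K_\infty$ if $\|y\|_{\rm aa}\le\gamma(\|u\|_{\rm aa})$ for all its pairs. It has *incremental limit gain* $\gamma$ if $\limsup_{t\to\infty}|y(t)-\tilde y(t)|\le\gamma(|u^\infty-\tilde u^\infty|)$ for any two pairs whose inputs have limits $u^\infty,\tilde u^\infty$. Here $\mathcal K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We consider the oscillators

$$\dot x=\omega+u(t)\,\beta(x),\qquad x\in\mathbb T, \tag{1}$$

whose frequencies $\omega\in\mathbb R$ are distributed with a probability density $g$. *Throughout, the response curve $\beta$ is $C^\infty$ and has least period $2\pi$.* (If the least period is $2\pi/d$, the results apply to the rescaled phase $d\cdot x$.) We call $\beta$ *sinusoidal* if $\beta(x)=a_0+a_1\sin(x-x_0)$ for some constants $a_0,a_1,x_0$.

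**Definition 1.1** An *initial density* is a probability density $\rho(\omega,x)$ on $\mathbb R\times\mathbb T$ with frequency marginal $g$. The *population behavior* $\mathcal R$ consists of the pairs $(u,y)$ in which $u$ is a bounded measurable real input and, for some initial density, $y(t)$ is the density of the phase $x(t)$. Distances between output values are measured in $L^1(\mathbb T)$. □

**Theorem 1** *For every frequency density $g$, the following are equivalent:*

1. *$\mathcal R$ has a Cauchy gain.*
2. *Whenever $(u,y)\in\mathcal R$ and $u(t)\to0$, the measures $y(t)\,dx$ converge weakly.*
3. *$\beta$ is sinusoidal.*

This follows from two more precise statements, one for each side of the alternative.

**Theorem 2** *Let $\beta$ be sinusoidal and $g$ arbitrary. There is a $\gamma\in\mathcal K_\infty$ such that*

$$\limsup_{t\to\infty}\|y(t)-\tilde y(t)\|_1\le\gamma\Big(\limsup_{t\to\infty}|u(t)-\tilde u(t)|\Big) \tag{2}$$

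*for all $(u,y),(\tilde u,\tilde y)\in\mathcal R$. Moreover, $\mathcal R$ has incremental limit gain $\gamma$ and Cauchy gain $r\mapsto2\gamma(r/2)$. If $g\in W^{2,1}(\mathbb R)$, one may take*

$$\gamma(r)=4\,\|\beta\|_\infty\,\|g''\|_1^{1/2}\,r. \tag{3}$$

**Theorem 3** *Suppose that $\beta$ is not sinusoidal and that $g$ vanishes on $(-\infty,0)$.*

1. *Let $(\omega,x(0))$ have any joint distribution with frequency marginal $g$, possibly a singular one. For every measurable $\chi:(0,\infty)\to\mathbb T$ and all $r,\eta>0$, there are a time $T$ and an input with $|u|\le r$ such that the population mean of $\operatorname{dist}(x(T),\chi(\omega))$ is less than $\eta$.*
2. *There is a smooth input with $u(t)\to0$ such that, for every initial density, every probability measure on $\mathbb T$ is a weak limit point of $y(t)\,dx$ as $t\to\infty$.*

With $\chi=0$, the first assertion says that an arbitrarily weak open-loop input can bring nearly the whole population to nearly the same phase, however widely the frequencies are spread.

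Section 2 proves Theorem 2. The proof of Theorem 3 has three steps. Section 3 uses small constant inputs to adjust phase shifts. Section 4 builds pulses that act on one band of frequencies through one high harmonic, which need not be present in $\beta$. Section 5 adds up the echoes of many pairs of such pulses, and also deduces Theorem 1. Section 6 treats feedback loops.

Theorem 2 builds on the reduction of Ott and Antonsen [7] and on its interpretation by Möbius transformations [6]. The same authors showed that macroscopic quantities forget the initial state, under analyticity assumptions [8]; see also [3]. For the Kuramoto model, Dietert [2] proved global decay of the order parameter at small coupling. What Theorem 2 adds is a gain estimate between arbitrary pairs of bounded inputs, for any $g$.

The closest antecedent of Theorem 3 is the work of Ott, Platig, Antonsen and Girvan [9]. They found that two weak pulses produce a second-order echo when the response curve contains consecutive harmonics, and none when it is a sine. That echo is our elementary step. It vanishes with the pulse size, so by itself it is compatible with a Cauchy gain. We accumulate echoes by using widely separated waiting times to imitate independent random phases, an idea taken from Pearson's sparse potentials [10]. Controllability of ensembles is studied in [1, 4, 5, 11], among other places. For spin ensembles, an inverting pulse reverses the drift. This is unavailable for (1), whose flows preserve orientation, and Theorem 2 shows that the restriction to weak inputs can be a true obstruction.

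## 2 Sinusoidal Responses

After shifting the phase, we have $\beta(x)=a_0+a_1\sin x$. For $\rho\in L^1(\mathbb R\times\mathbb T)$, let $Y^u_t\rho\in L^1(\mathbb T)$ be the phase marginal of the image of $\rho$ under the flow of (1). This is a linear operator of norm one. For $\zeta=\omega_0+i\Delta$ with $\Delta>0$, and for $|z|<1$, introduce the Poisson kernels

$$\ell_\zeta(\omega)=\frac1\pi\,\frac{\Delta}{(\omega-\omega_0)^2+\Delta^2},\qquad P_z(x)=\frac1{2\pi}\,\frac{1-|z|^2}{|e^{ix}-z|^2}.$$

These are translates of approximate identities, so the products $\ell_\zeta\otimes P_z$ span a dense subspace of $L^1(\mathbb R\times\mathbb T)$.

In the variable $z=e^{ix}$, equation (1) is the case $\zeta=\omega$ of

$$\dot z=i\zeta z+uX(z),\qquad X(z)=ia_0z+\tfrac12a_1(z^2-1). \tag{4}$$

Along solutions, $\frac d{dt}(1-|z|^2)=2\Delta|z|^2+ua_1(\operatorname{Re}z)(1-|z|^2)$. Hence the open and closed unit discs are forward invariant when $\Delta\ge0$. For $n\geq0$, the function $z(t)^n$ of $(\zeta,z(0))$ is therefore bounded, holomorphic, and continuous up to the boundary, so it is the Poisson integral of its boundary values. Comparing Fourier coefficients gives the Ott–Antonsen formula

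$$Y_t^u(\ell_\zeta\otimes P_{z(0)})=P_{z(t)}. \tag{5}$$

**Lemma 2.1** Let $z,\tilde z$ solve (4) in the open disc, with the same $\zeta$, $\Delta>0$, and with inputs $u,\tilde u$. Put $r=\limsup|u-\tilde u|$. Then

$$\limsup_{t\to\infty}\|P_{z(t)}-P_{\tilde z(t)}\|_1\le\|\beta\|_\infty\,r/\Delta .$$

*Proof.* Let $\varrho$ be the distance from $z$ to $\tilde z$ in the hyperbolic metric $|dz|/(1-|z|^2)$. Thus

$$\sinh^2\varrho=\frac{|z-\tilde z|^2}{(1-|z|^2)(1-|\tilde z|^2)}.\qquad\text{Put}\quad\Lambda=1+\frac{|z|^2}{1-|z|^2}+\frac{|\tilde z|^2}{1-|\tilde z|^2}.$$

Split the two velocities into three parts. The common field $i\omega_0z+\frac12(u+\tilde u)X(z)$ generates disc automorphisms and does not change $\varrho$. The common field $-\Delta z$ contributes $-\Delta\Lambda\tanh\varrho$ to $\dot\varrho$, by differentiation of the formula above. The remaining terms $\pm\frac12(u-\tilde u)X$ contribute at most the sum of their hyperbolic lengths. Since $|X(z)|\le\frac12\|\beta\|_\infty(1+|z|^2)$, we get

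$$\dot\varrho\le\Lambda\left(\tfrac12\|\beta\|_\infty|u-\tilde u|-\Delta\tanh\varrho\right)$$

for almost all times at which $\varrho>0$. As $\Lambda\ge1$, it follows that $\limsup\tanh\varrho\le\|\beta\|_\infty r/(2\Delta)$.

The distance $\|P_z-P_{\tilde z}\|_1$ is invariant under disc automorphisms, so it equals $\|P_p-P_0\|_1$ with $p=\tanh\varrho$. The set where $P_p>P_0$ is the arc $|x|<\arccos p$, to which the two kernels give masses $1-\frac1\pi\arccos p$ and $\frac1\pi\arccos p$. The distance is thus $\frac4\pi\arcsin p\le2p$. ∎

*Proof of Theorem 2.* Let $\Pi$ denote averaging over $x$. By (5) and Lemma 2.1 with $\tilde u=u$, we have $Y^u_t(\rho-\Pi\rho)\to0$ when $\rho=\ell_\zeta\otimes P_z$. By density this holds for every $\rho$. So it suffices to consider the initial density $g\otimes P_0$.

Fix $u,\tilde u$, let $r=\limsup|u-\tilde u|$, and define a seminorm on $L^1(\mathbb R)$ by

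$$N(f)=\limsup_{t\to\infty}\|(Y_t^u-Y_t^{\tilde u})(f\otimes P_0)\|_1 .$$

Then $N(f)\le2\|f\|_1$ and $N(\ell_\zeta)\le\|\beta\|_\infty r/\operatorname{Im}\zeta$. Therefore

$$N(g)\le\gamma_0(r):=\inf\Big\{2\Big\|g-\sum c_j\ell_{\zeta_j}\Big\|_1+\|\beta\|_\infty\,r\sum\frac{|c_j|}{\operatorname{Im}\zeta_j}\Big\},$$

where the infimum is over finite sums. The function $\gamma_0$ is concave and nondecreasing, and it tends to zero with $r$ by density. So (2) holds with $\gamma(r)=\gamma_0(r)+r$.

Suppose now that $g\in W^{2,1}$, and let $G(\tau)=\ell_{i\tau}*g$. By harmonicity, $G''(\tau)=-\ell_{i\tau}*g''$. Taylor's formula gives, for $h>0$,

$$g=2G(h)-G(2h)+\int_0^{2h}\min(\tau,2h-\tau)\,G''(\tau)\,d\tau .$$

Since $N$ is a continuous seminorm, $N(\ell_{i\tau}*f)\le\|\beta\|_\infty r\|f\|_1/\tau$. Hence

$$N(g)\le\|\beta\|_\infty\,r\left(\frac5{2h}+2h\ln2\;\|g''\|_1\right).$$

The choice $h=\|g''\|_1^{-1/2}$ gives (3).

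The incremental limit gain is a special case of (2). For the Cauchy gain, note first that a constant input gives a convergent output. Indeed, (4) then has an equilibrium in the invariant closed disc, and this equilibrium is not on the boundary because $\Delta>0$. Lemma 2.1 shows that (5) converges, and density extends this to every $\rho$. Finally, any bounded $u$ satisfies $\limsup|u-\bar u|=\frac12\|u\|_{\rm aa}$ for a suitable constant $\bar u$. Applying (2) with $\tilde u=\bar u$ yields $\|y\|_{\rm aa}\le2\gamma(\frac12\|u\|_{\rm aa})$. ∎

## 3 Weak Inputs and Rotations

We will use the Riemann–Lebesgue lemma in the following form. Let $A(\omega,\xi)$ be bounded, measurable in $\omega$, and continuous in $\xi\in\mathbb T$. Let $w$ be $C^1$, with $w'>0$, on an interval carrying $g$. Then

$$\lim_{T\to\infty}\int A(\omega,Tw(\omega))\,g(\omega)\,d\omega=\iint A(\omega,\xi)\,g(\omega)\,d\omega\,\frac{d\xi}{2\pi}. \tag{6}$$

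For trigonometric polynomials in $\xi$, this is the usual lemma after a change of variable. The general case follows by Fejér approximation and dominated convergence.

From here through Lemma 5.3, we fix $r>0$ and a non-sinusoidal $\beta$, and we assume that $g$ is carried by a *compact, nowhere dense* set $\Omega\subset(0,\infty)$. The gaps of $\Omega$ will be used to dispose of unwanted resonances.

A *state* is a probability measure on $\Omega\times\mathbb T$ with frequency marginal $g$. States form a compact metric space under the Wasserstein distance, which induces weak convergence. The uniform state is $\lambda=g\,d\omega\otimes dx/2\pi$.

A *map* is a continuous function $(\omega,x)\mapsto\Phi_\omega(x)$ from $\Omega\times\mathbb T$ to $\mathbb T$. Maps are composed for each $\omega$ separately, and they act on states by push-forward. If two maps are uniformly within $\eta$ of each other, so are the images of any state. For real $\chi\in C(\Omega)$, the *rotation* $R_\chi$ is the map $x\mapsto x+\chi(\omega)$.

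A map is *realizable* if it is a uniform limit of flow maps of (1), taken over finite time intervals with $|u|\le r$. Compositions of realizable maps are realizable. Let $\mathcal M$ be the closure of $\{\Phi\lambda:\Phi\text{ realizable}\}$. This set is invariant under realizable maps. Put

$$\mathcal M^*=\{\mu:\ R_\chi\mu\in\mathcal M\ \text{ for all }\chi\in C(\Omega)\}.$$

The set $\mathcal M^*$ is closed and contains $\lambda$. Our goal is to show that it contains the synchronized state $g\,d\omega\otimes\delta_0$.

### 3.1 Constant Biases

Choose $0<s_0<r$ with $s_0\|\beta\|_\infty<\min\Omega$. For $|s|<s_0$, define

$$w_s(\omega)=\left(\frac1{2\pi}\int_0^{2\pi}\frac{dx}{\omega+s\beta(x)}\right)^{-1},\qquad H_s(x)=w_s(\omega)\int_0^x\frac{dx'}{\omega+s\beta(x')}.$$

With the input $u=s+v$ and the phase $\theta=H_s(x)$, equation (1) becomes

$$\dot\theta=w_s(\omega)+v\,b_{s,\omega}(\theta),\qquad b_{s,\omega}=(H_s'\beta)\circ H_s^{-1}. \tag{7}$$

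All these functions are smooth in all their variables, and $b_{0,\omega}=\beta$. Also, $w_s$ is analytic in $s$, and $\partial_\omega w_s>0$. We call $\Phi$ *$s$-realizable* if $H_s^{-1}\Phi H_s$ is realizable. For example, $R_{Tw_s}$ is $s$-realizable for every $T\ge0$.

We need the Taylor series of $w_s$. The function $G(z)=\frac1{2\pi}\int dx/(z+\beta(x))$ is the Cauchy transform of a compactly supported probability measure. Its reciprocal preserves the upper half-plane and equals $z+\bar\beta+O(1/z)$ near infinity, where $\bar\beta$ is the mean of $\beta$. By Nevanlinna's representation,

$$\frac1{G(z)}=z+\bar\beta-\int\frac{\tau(dt)}{z-t}$$

for a nonnegative, compactly supported measure $\tau$. This measure is not carried by $\{0\}$, since otherwise $G$ would be rational and $\beta$ would take finitely many values. So its moments $\tau_j$ are positive for all even $j$. From $w_s(\omega)=s/G(\omega/s)$ we obtain, for small $s$,

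$$w_s(\omega)=\omega+s\bar\beta-\sum_{j\ge0}\tau_j\,s^{j+2}\,\omega^{-j-1}. \tag{8}$$

**Lemma 3.1** Let $|s|<s_0$.

(a) A state $\mu$ belongs to $\mathcal M^*$ if and only if $H_s^{-1}R_\chi\mu\in\mathcal M$ for all $\chi\in C(\Omega)$.

(b) Given $f\in C(\Omega)$, $k\ge1$ and $\eta>0$, there is a $\xi\in C(\Omega)$ such that $R_\xi$ and $R_{f+k\xi}$ are both within $\eta$ of $s$-realizable maps.

*Proof.* (a) Let the input $\sigma(t)$ move linearly from $0$ to $s$ in time $T$. Then $\theta=H_{\sigma(t)}(x)$ satisfies $\dot\theta=w_\sigma+\dot\sigma W(\theta,\sigma,\omega)$, with $W$ smooth and periodic in $\theta$. Write $W=\bar W(\sigma,\omega)+\partial_\theta Z$ with $Z$ periodic. Then

$$\frac d{dt}\Big(\theta-\frac{\dot\sigma Z}{w_\sigma}\Big)=w_\sigma+\dot\sigma\bar W+O(T^{-2}).$$

Hence the flow map $\Phi$ is within $O(1/T)$ of $H_s^{-1}R_{\chi_T}$, for some $\chi_T\in C(\Omega)$. If $\mu\in\mathcal M^*$, then $H_s^{-1}R_\chi\mu$ is within $O(1/T)$ of $\Phi R_{\chi-\chi_T}\mu\in\mathcal M$, and we let $T\to\infty$. The converse follows in the same way from the ramp going from $s$ to $0$.

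(b) For any small $\delta>0$, the functions $w_\sigma$ with $s\le\sigma\le s+\delta$ span a dense subspace of $C(\Omega)$. To see this, take a signed measure that annihilates them. By analyticity it annihilates $w_\sigma$ for all $|\sigma|<s_0$. By (8) it annihilates all odd powers of $1/\omega$, so it is zero by the Weierstrass theorem.

Thus $f$ is within $\eta/2$ of a finite sum $\sum c_jw_{\sigma_j}$, with $s\le\sigma_1<\dots<\sigma_n\le s+\delta$. Put $\xi=\frac1k\sum\max(-c_j,0)\,w_{\sigma_j}$. Both $\xi$ and $f+k\xi$ are then within $\eta/2$ of functions $\sum T_jw_{\sigma_j}$ with all $T_j\ge0$.

Hold the input at $\sigma_1,\dots,\sigma_n$ for times $T_1,\dots,T_n$. In the coordinate $H_s$, the flow map is a product of the rotations $R_{T_jw_{\sigma_j}}$ and of the maps $H_{\sigma_{j+1}}H_{\sigma_j}^{-1}$, where $\sigma_0=\sigma_{n+1}=s$. The latter move points by at most $C|\sigma_{j+1}-\sigma_j|$, with $C$ independent of $n$ and $\delta$. So the product is within $2C\delta$ of the rotation by $\sum T_jw_{\sigma_j}$. It suffices to have chosen $\delta<\eta/(4C)$. ∎

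## 4 Selective Pulses

A pulse made of several tones can excite a harmonic that $\beta$ does not contain. We first define the coefficient of this effect and show that it can be nonzero.

Let $b$ be a smooth function on $\mathbb T$, with Fourier coefficients $\hat b(n)$. Let $c\in\mathbb R^m$ be such that no sum of fewer than $m$ of its entries is a nonzero integer. Define

$$C_k(c;b)=\sum_{\sigma\in S_m}\ \sum_{n_1+\dots+n_m=k}\hat b(n_1)\cdots\hat b(n_m)\prod_{j=1}^{m-1}\frac{N_j}{c_{\sigma(1)}+\dots+c_{\sigma(j)}-N_j},$$

where $N_j=n_1+\dots+n_j$, and terms with a zero numerator are omitted. The series converges absolutely, and it is continuous in $c$ and in $b\in C^\infty(\mathbb T)$.

**Lemma 4.1** For every sufficiently large integer $k$, there are $m\ge2$ and $c\in\mathbb R^m$, with $c_1+\dots+c_m=k$, such that $C_k(c;\beta)$ is defined and nonzero.

*Proof.* The set $\{n\ge1:\hat\beta(n)\ne0\}$ has greatest common divisor $1$, because the least period is $2\pi$. It is not $\{1\}$, because $\beta$ is not sinusoidal. Choose a finite subset $A$ of it with at least two elements and greatest common divisor $1$. Every large $k$ is a sum $\kappa_1+\dots+\kappa_m$ of elements of $A$ in which $\kappa_1=\max A>\kappa_2$. Then

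$$\kappa_j<\kappa_1+\dots+\kappa_{j-1}\qquad(2\le j\le m). \tag{9}$$

Take $c=\kappa+z\delta$, where the entries of $\delta$ sum to zero but no nonempty proper subfamily does. Multiply $C_k(c;\beta)$ by $z^{m-1}$ and let $z\to0$. A term survives only if all its $m-1$ denominators tend to zero, which forces $n_j=\kappa_{\sigma(j)}$ for all $j$. By dominated convergence, the limit is $\hat\beta(\kappa_1)\cdots\hat\beta(\kappa_m)D_m(0)$, where

$$D_m(a)=\sum_{\sigma\in S_m}\prod_{j=1}^{m-1}\frac{a+\kappa_{\sigma(1)}+\dots+\kappa_{\sigma(j)}}{\delta_{\sigma(1)}+\dots+\delta_{\sigma(j)}}.$$

It remains to show that $D_m(0)$ is not identically zero on the hyperplane $\sum\delta_j=0$. At a generic point of this hyperplane with $\delta_m=0$, the only singular terms are those with $\sigma(1)=m$ or $\sigma(m)=m$. They give

$$\lim_{\delta_m\to0}\delta_mD_m(a)=(a+\kappa_m)\,D_{m-1}(a+\kappa_m)-(a+\kappa_1+\dots+\kappa_{m-1})\,D_{m-1}(a),$$

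with $D_1=1$. Take such residues successively in $\delta_m,\dots,\delta_2$. By induction, the result is independent of $a$ and equals $\prod_{j=2}^m(\kappa_j-\kappa_1-\dots-\kappa_{j-1})$. This is nonzero by (9). ∎

A *band* is a subset of $\Omega$ that is both open and closed in $\Omega$.

**Definition 4.2** The harmonic $k$ is *available on the band $B$ at bias $s$* if the following holds for each $\eta>0$ and all sufficiently small $\varepsilon>0$. There are $\chi_1,\chi_2\in C(\Omega)$ and a continuous function $p(\omega,\theta)$, of mean zero in $\theta$, such that

$$\sup_{\omega\in\Omega}\|p(\omega,\theta)-1_B(\omega)\cos k\theta\|_{C^1(\mathbb T)}\le\eta$$

and $R_{\chi_2}(\mathrm{id}+\varepsilon p)R_{\chi_1}$ is $s$-realizable. □

**Lemma 4.3** Let $k$ be so large that Lemma 4.1 applies to $k$ and $k+1$. For each $\omega_0\in\Omega$ there are a bias $|s|<s_0$ and an open interval $J\ni\omega_0$ such that $k$ and $k+1$ are both available at bias $s$ on every band $B\subset J$.

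*Proof.* *Step 1: the bias.* For an integer $n\geq1$ with $n\ne k$, consider the closed set of those $s$ for which $kw_s(\omega_0)\in n\,w_s(\Omega)$. Suppose that it contains an interval. On that interval, $s\mapsto w_s^{-1}(kw_s(\omega_0)/n)$ is continuous with values in the nowhere dense set $\Omega$, so it is a constant $\omega_1$. By analyticity, $kw_s(\omega_0)=nw_s(\omega_1)$ for all $|s|<s_0$. The terms of orders $0$ and $2$ in (8) give $k\omega_0=n\omega_1$ and $k/\omega_0=n/\omega_1$. Hence $n=k$, a contradiction.

By Baire's theorem, there are arbitrarily small $s$ such that

$$k\,w_s(\omega_0)\notin n\,w_s(\Omega)\qquad\text{for all integers }n\ne k, \tag{10}$$

and such that the same holds with $k+1$ in place of $k$. Take $s$ so small that the coefficients provided by Lemma 4.1 for $k$ and $k+1$ remain nonzero when $\beta$ is replaced by $b_{s,\omega_0}$. We now treat $k$; the argument for $k+1$ is identical, and one intersects the two intervals $J$. Write $w=w_s(\omega)$, $w^0=w_s(\omega_0)$ and $b=b_{s,\omega}$.

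*Step 2: the tones.* The set $\Sigma=\bigcup_{n\ne0}n\,w_s(\Omega)$ is closed, nowhere dense, and does not contain $0$. Let $\mathbf 1=(1,\dots,1)$, and let $\mathcal Z$ be the set of $a\in\mathbb Z^m$ with $\sum|a_j|\le m$ and $a\ne\pm\mathbf 1$. For nonzero $a\in\mathcal Z$, the function $a\cdot\nu$ is not constant on the hyperplane $\sum\nu_j=kw^0$. We can therefore pick $\bar\nu$ in this hyperplane, close to $w^0c$, such that

$$C_k(\bar\nu/w^0;b_{s,\omega_0})\ne0,\qquad a\cdot\bar\nu\notin\Sigma\quad\text{for all }a\in\mathcal Z.$$

Using (10), choose $d>0$ such that

$$\operatorname{dist}(a\cdot\bar\nu,\Sigma)>md\quad(a\in\mathcal Z),\qquad\operatorname{dist}(kw^0,n\,w_s(\Omega))>md\quad(n\ne k). \tag{11}$$

Let $V_j$ be a smooth complex function with compact support in $(\bar\nu_j-d,\bar\nu_j+d)$, and put

$$V(\nu)=\sum_{j=1}^m\big(V_j(\nu)+\overline{V_j(-\nu)}\big),\qquad v(t)=\int V(\nu)e^{-i\nu t}\,d\nu .$$

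The pulse $v$ is real and rapidly decreasing.

*Step 3: the effect of the pulse.* With the input $s+\alpha v$, the variable $\psi=\theta-wt$ satisfies $\dot\psi=\alpha v(t)\,b(\psi+wt)$, by (7). Let $S$ be the map $\psi(-\infty)\mapsto\psi(+\infty)$, and write $X_t=b(\psi+wt)\,\partial_\psi$. Iterating the integral equation gives

$$S=\mathrm{id}+\sum_{l=1}^m\alpha^lS^{(l)}+O(\alpha^{m+1}),\qquad S^{(l)}=\int_{t_1>\dots>t_l}v(t_1)\cdots v(t_l)\,X_{t_l}\cdots X_{t_2}\,b(\psi+wt_1)\,dt .$$

Since $v\in L^1$, the remainder estimate holds in $C^1(\mathbb T)$, uniformly in $\omega$.

Expand each $b$ in its Fourier series. The derivatives produce factors $iN_j$ for $j<l$, so terms with such an $N_j=0$ drop out. Integrate over $t_1,\dots,t_{l-1}$ in this order. The $j$th integration produces a factor $1/(i(\nu_1+\dots+\nu_j-N_jw))$. These denominators stay away from zero by (11), because a sum of fewer than $m$ points of $\operatorname{supp}V$ lies within $md$ of $a\cdot\bar\nu$ for some $a\in\mathcal Z$. Each antiderivative is thus again rapidly decreasing. The last integration is a Fourier inversion. We find that the $n$th Fourier coefficient of $S^{(l)}$ is

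$$2\pi\int_{\nu_1+\dots+\nu_l=nw}V(\nu_1)\cdots V(\nu_l)\sum_{N_l=n}\hat b(n_1)\cdots\hat b(n_l)\prod_{j<l}\frac{N_j}{\nu_1+\dots+\nu_j-N_jw}\;d\nu_2\cdots d\nu_l .$$

Let $n\ne0$ and $\omega\in\Omega$. By (11), this expression vanishes unless $l=m$ and $n=\pm k$. For $l=m$ and $n=k$, only the products containing each of $V_1,\dots,V_m$ exactly once contribute. Their sum is

$$\Gamma(\omega)=2\pi w^{1-m}\int_{\nu_1+\dots+\nu_m=kw}V_1(\nu_1)\cdots V_m(\nu_m)\,C_k(\nu/w;b)\,d\nu_2\cdots d\nu_m .$$

Consequently, for some $\chi_\alpha\in C(\Omega)$,

$$S(\psi)=\psi+\chi_\alpha(\omega)+2\alpha^m\operatorname{Re}\big(\Gamma(\omega)e^{ik\psi}\big)+O(\alpha^{m+1}). \tag{12}$$

*Step 4: the shape.* Put $\nu_1(\omega)=\bar\nu_1+kw-kw^0$. As $V_2,\dots,V_m$ tend to unit point masses at $\bar\nu_2,\dots,\bar\nu_m$ through nonnegative bumps, $\Gamma(\omega)$ tends uniformly on $\Omega$ to

$$2\pi w^{1-m}\,V_1(\nu_1(\omega))\;C_k\big((\nu_1(\omega),\bar\nu_2,\dots,\bar\nu_m)/w;\,b\big).$$

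Let $J$ be an interval around $\omega_0$ on which the last factor is defined and nonzero and $|\nu_1(\omega)-\bar\nu_1|<d$. For a band $B\subset J$, the compact sets $\nu_1(B)$ and $\nu_1(\Omega\setminus B)$ are disjoint. So $V_1$, and then $V_2,\dots,V_m$, can be chosen to make $\Gamma$ uniformly as close as we wish to $\frac121_B$.

Fix these functions and set $\alpha=\varepsilon^{1/m}$. For small $\varepsilon$ we have $|s+\alpha v|\le r$. Truncating $v$ to a sufficiently long interval $[-T,T]$ preserves (12), and the flow map of (7) over that interval is $R_{Tw}SR_{Tw}$. Absorbing the mean of $S-\mathrm{id}$ into the left rotation gives the form required in Definition 4.2. ∎

## 5 Echoes

Apply a pulse, wait for a time $T$, apply a second pulse, and wait for a time $kT$. When $T$ is large, the phase acquired during the first wait acts as a uniform random variable. The next lemma makes this precise, in a form that can be iterated.

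**Lemma 5.1** Let $\Phi,\Psi$ be maps such that $\tilde\Phi=R_{\chi_2}\Phi R_{\chi_1}$ and $\tilde\Psi=R_{\chi_4}\Psi R_{\chi_3}$ are $s$-realizable, for some $\chi_1,\dots,\chi_4\in C(\Omega)$. For an integer $k\geq1$, put

$$E_\xi=R_{k\xi}\,\Psi\,R_\xi\,\Phi\,R_{-(k+1)\xi},\qquad\mathcal E\mu=\int_0^{2\pi}E_\xi\mu\;\frac{d\xi}{2\pi}.$$

Then $\mathcal E\mathcal M^*\subseteq\mathcal M^*$.

*Proof.* Fix $\mu\in\mathcal M^*$, $\chi\in C(\Omega)$ and $\eta>0$. Let $f=\chi-\chi_4+k(\chi_2+\chi_3)$, and let $\xi_0$ be given by Lemma 3.1(b). In the formula for $E_\xi$, replace the constant $\xi$ by the function $\xi_T=\xi_0+\chi_2+\chi_3+Tw_s$. Then

$$R_\chi E_{\xi_T}=\big(R_{kTw_s}R_{f+k\xi_0}\,\tilde\Psi\,R_{Tw_s}R_{\xi_0}\,\tilde\Phi\big)\,R_{-(k+1)\xi_T-\chi_1}.$$

Each factor in parentheses is $s$-realizable, or is within $\eta$ of an $s$-realizable map. By Lemma 3.1(a), $H_s^{-1}R_{-(k+1)\xi_T-\chi_1}\mu\in\mathcal M$. Rotations are isometries of each circle, and $\tilde\Psi$ and $H_s^{-1}$ are uniformly continuous. Hence $H_s^{-1}R_\chi E_{\xi_T}\mu$ is within some $\eta'$ of $\mathcal M$, where $\eta'$ is independent of $T\geq0$ and tends to zero with $\eta$.

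By (6), $E_{\xi_T}\mu\to\mathcal E\mu$ as $T\to\infty$. Letting $T\to\infty$ and then $\eta\to0$, we get $H_s^{-1}R_\chi\mathcal E\mu\in\mathcal M$. Since $\chi$ was arbitrary, Lemma 3.1(a) gives $\mathcal E\mu\in\mathcal M^*$. ∎

Repeated pairs of pulses produce a diffusion together with a drift. For the harmonics $k$ and $k+1$, the drift exceeds the diffusion by a factor of order $k$, and this is why high harmonics were needed. Let $\varphi_t$ be the flow of $\dot x=-\sin x$, and let $F(x)=1-\cos x$.

**Lemma 5.2** For each $L>0$ there is a constant $C_L$, depending only on $L$, with the following property. Suppose that $k$ and $k+1$ are available on a band $B$ at the same bias, and let $\mu\in\mathcal M^*$. Then some $\mu'\in\mathcal M^*$ agrees with $\mu$ on $(\Omega\setminus B)\times\mathbb T$ and satisfies

$$\int_{B\times\mathbb T}F\,d\mu'\le\int_{B\times\mathbb T}F\circ\varphi_L\,d\mu+\frac{C_L}k\int_Bg .$$

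*Proof.* For a large integer $N$, put $h=L/N$ and $\varepsilon^2=2h/(k+1)$. Definition 4.2 provides maps $\Phi=\mathrm{id}+\varepsilon p$ and $\Psi=\mathrm{id}+\varepsilon q$ as in Lemma 5.1, where $p$ and $q$ have mean zero and

$$p\to1_B\cos k\theta,\qquad q\to1_B\cos(k+1)\theta$$

in $C^1$, uniformly in $\omega$, as $N\to\infty$. By Lemma 5.1, $\mathcal E^N\mu\in\mathcal M^*$. Let $\mu'$ be a limit point of these states.

The state $\mathcal E^N\mu$ is the law, after $N$ steps, of a Markov chain that keeps $\omega$ fixed and changes the phase $x$ by

$$I=\varepsilon p(x-(k+1)\xi)+\varepsilon q\big(x-k\xi+\varepsilon p(x-(k+1)\xi)\big),$$

with $\xi$ uniform on $\mathbb T$. The terms of first order in $\varepsilon$ have mean zero. For the second-order term, we use

$$\mathbb E\big[\cos\big(kx-k(k+1)\xi\big)\,\sin\big((k+1)x-k(k+1)\xi\big)\big]=\tfrac12\sin x .$$

Thus, uniformly as $N\to\infty$,

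$$\mathbb E\,I=-h\,1_B\sin x+o(h),\qquad I^2\le\frac{8h}k\,1_B+o(h). \tag{13}$$

Outside $B$, the total displacement in $N$ steps is a term $o(1)$ plus a martingale of variance $o(1)$. So $\mu'$ agrees with $\mu$ there.

On $B$, use $U(t,x)=F(\varphi_{L-t}(x))$, $0\le t\le L$, which satisfies $U_t=U_x\sin x$. Taylor's formula and (13) give

$$\mathbb E\,U(t+h,x+I)\le U(t,x)+\frac{4h}k\,\|U_{xx}\|_\infty+o(h).$$

Sum over the $N$ steps and pass to the limit, noting that $1_B$ is continuous on $\Omega$. This proves the estimate with $C_L=4L\|U_{xx}\|_\infty$. ∎

**Lemma 5.3** The state $g\,d\omega\otimes\delta_0$ belongs to $\mathcal M^*$.

*Proof.* Fix $L$ and a large $k$. The intervals $J$ of Lemma 4.3 cover $\Omega$. Since $\Omega$ is compact and nowhere dense, it can be cut at points of its complement into finitely many bands, each contained in one of these intervals. Starting from $\lambda$, apply Lemma 5.2 to each band in turn. We obtain $\mu\in\mathcal M^*$ with

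$$\int F\,d\mu\le\int_0^{2\pi}F(\varphi_L(x))\,\frac{dx}{2\pi}+\frac{C_L}k .$$

The right side is arbitrarily small if we choose first $L$ and then $k$ large, because $\varphi_L(x)\to0$ for $x\ne\pi$. The set $\mathcal M^*$ is compact and $F$ vanishes only at $0$, so the claim follows. ∎

*Proof of Theorem 3.* Now let $g$ be any density on $(0,\infty)$, and let $\chi,r,\eta$ be given. Regard $\chi$ as taking values in $[0,2\pi)$. By Lusin's theorem, $\chi$ is continuous on a compact set $\Omega$ of positive irrationals whose $g$-mass is as close to $1$ as we please. Such a set is nowhere dense. Apply Lemma 5.3 to the normalized restriction of $g$ to $\Omega$. It shows that $\mathcal M$ contains the state carried by the graph of $\chi$. Hence there is an input on a finite interval, with $|u|\le r$, whose flow map $\Phi$ satisfies

$$\iint\operatorname{dist}(\Phi_\omega(x),\chi(\omega))\,g(\omega)\,d\omega\,\frac{dx}{2\pi}<\eta. \tag{14}$$

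Flow maps depend continuously on the input in $L^1$, uniformly in $\omega$. So we may take this input smooth and zero near the ends of its interval.

To prove the first assertion, precede this input by a rest of length $T$, with $u=0$. For any initial distribution, (6) shows that the mean final error tends to the left side of (14) as $T\to\infty$.

For the second assertion, let $\rho_1,\rho_2,\dots$ be $L^1$-dense among the initial densities. Take a countable family of targets that is dense for the distance $\int\operatorname{dist}(\chi,\chi')\,g\,d\omega$, and list it as $\chi_1,\chi_2,\dots$ with each member repeated infinitely often. We build $u$ in stages. Stage $n$ consists of a rest of length at least $1$, followed by the input of (14) for $\chi=\chi_n$ and $r=\eta=1/n$. By (6), the rest can be made so long that the mean error at the end $t_n$ of the stage is less than $1/n$ for each of $\rho_1,\dots,\rho_n$.

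The resulting input is smooth and tends to zero. Changing the initial density by $\delta$ in $L^1$ changes each mean error by at most $\pi\delta$. So the errors at the times $t_n$ tend to zero for every initial density. It follows that the image of $g\,d\omega$ under any measurable $\chi$ is a weak limit point of the output. Since $g\,d\omega$ has no atoms, every probability measure on $\mathbb T$ is such an image. ∎

*Proof of Theorem 1.* Theorem 2 shows that 3 implies 1. That 1 implies 2 follows from the completeness of $L^1(\mathbb T)$.

Suppose that $\beta$ is not sinusoidal. We may assume that $m_+=\int_0^\infty g>0$, since otherwise we can replace $x$, $\omega$, $\beta(x)$ by $-x$, $-\omega$, $-\beta(-x)$. Use the vanishing input that Theorem 3 provides for the subpopulation with positive frequencies. If the output of the whole population had a weak limit, that limit would dominate $m_+\delta_a$ for every $a\in\mathbb T$. No probability measure does so, and 2 fails. ∎

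**Remark 5.4** The construction relies on very long waiting times, and gives no useful estimate of the time needed to synchronize. It also relies on the population remembering its phases perfectly. Nothing is asserted here about oscillators subject to independent noise. □

## 6 A Class of Feedback Loops

We return to the purpose for which Cauchy gains were introduced. Let $h:\mathbb T\to[0,1]$ be continuous, and consider the average

$$\bar y(t)=\int_{\mathbb T}h(x)\,y(t)(x)\,dx .$$

This might be the rate at which the cells secrete a substance during part of their cycle. Suppose that $\bar y$ determines the input through a behavior $\mathcal S$, so that $(\bar y,u)\in\mathcal S$.

For linear gains, the small-gain lemma [12, Lemma 1.5] reads as follows. Suppose that two behaviors have $K_1r$ and $K_2r$, respectively, as both Cauchy and incremental limit gains, and that $K_1K_2<1$. Then all solutions of their feedback interconnection with bounded input converge, to a common limit.

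**Corollary 6.1** Let $\beta$ be sinusoidal and $g\in W^{2,1}(\mathbb R)$. Suppose that $\mathcal S$ has Cauchy gain and incremental limit gain $r\mapsto Kr$, and that

$$2K\,\|\beta\|_\infty\,\|g''\|_1^{1/2}<1 .$$

Then there are $u^\infty\in\mathbb R$ and a density $y^\infty$ such that $u(t)\to u^\infty$ and $\|y(t)-y^\infty\|_1\to0$ for every closed-loop solution with bounded $u$, from every initial density.

*Proof.* On probability densities, the map $y\mapsto\int hy$ has Lipschitz constant $\frac12$. So the path from $y$ to $u$ has both gains $Kr/2$. Combine this with (3) and the small-gain lemma. ∎

One example is the Winfree coupling [13] with an arbitrary delay, $u(t)=\pm K\bar y(t-\tau)$. Another is obtained by passing $\bar y$ through one of the delayed enzymatic cascades of [12, Section 5], followed by an inhibitory nonlinearity. In that case $K$ is the product of the gains of the stages and the Lipschitz constant of the inhibition.

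**Remark 6.2** For a non-sinusoidal $\beta$, no smallness condition on the two gains of $\mathcal S$ can give this conclusion. Take $h>0$ and a pair $(u,y)\in\mathcal R$ with $u\to0$ and $y$ not convergent, as provided by Theorem 1. Put $\kappa(t)=u(t)/\bar y(t)$, so that $\kappa(t)\to0$. The feedback $u=\kappa(t)\bar y$ admits every function of class $\mathcal K_\infty$ as a gain of both types, yet the loop has the solution $(u,y)$. This feedback is time-varying, and we make no claim about weak coupling of constant strength. □
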